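# Greedy Interaction Thresholding: When Sparse Quadratic Regression Is Sub-quadratic, and When It Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic model in $p$ features has about $p^2/2$ candidate interactions. If only $K$ are active and the design is well conditioned, standard methods find them from $n$ samples in time $p^2\,\mathrm{poly}(n)$. We ask how well conditioned the design must be for the exponent to drop below 2.

We give a sharp answer in terms of restricted strong convexity (RSC) and coherence. Suppose RSC holds with constant $\alpha$ up to sparsity $s$, and no two features have correlation above $\nu$. Put $\lambda=\alpha s/K$ and $\eta=\log\lambda/\log(\lambda+\nu s)$. Once $\lambda$ exceeds an absolute constant, our algorithm converges linearly at a cost of $p^{2-\Omega(\eta)}\mathrm{poly}(n)$ per round. Conversely, under the Strong Exponential Time Hypothesis (SETH), time $p^{2-o(1)}$ is necessary whenever $s=p^{o(1)}$ and $\eta\to0$, even without noise.

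Both results extend to interactions of any fixed order $d$, with $d$ in place of 2.

## 1 Introduction

An **interaction model** of order $d$ explains a response by products of at most $d$ distinct features:

$$
y\approx f_\Theta(x)=\sum_{|S|\le d}\Theta_S\,\chi_S(x),\qquad \chi_S(x)=\prod_{a\in S}x_a .
$$

Quadratic regression is the case $d=2$. When the true coefficient vector $\Theta^\star$ is $K$-sparse, both the data and the answer can be far smaller than the list of candidate products.

The **direct approach** runs a sparse linear solver on that list, and so takes quadratic time. Yang, Shen and Sanghavi [1] proposed Interaction Hard Thresholding (IntHT) to avoid this cost. Their premise is that the usual conditions for sparse recovery, imposed at sparsity $O(K)$, also allow sub-quadratic time. Their running-time analysis does not establish this (Remark 1).

**Our question:** Which quantitative conditions on the design permit sub-quadratic recovery? The known hardness of finding a large gradient entry does not settle the matter. A regression algorithm need not compute gradients, and it may exploit good conditioning and exact labels.

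**In this paper** we show that the answer depends on how far beyond $K$ restricted convexity extends, measured against the coherence of the features.

### 1.1 Main Contributions

Define the **margin** and the **index** by

$$
\lambda=\frac{\alpha s}{K},\qquad \eta=\frac{\log\lambda}{\log(\lambda+\nu s)}. \tag{1}
$$

**(1)** We give an algorithm, Greedy Interaction Thresholding, whose running time has exponent $d-\Omega(\eta)$ (**Theorem 3**). It needs no distributional assumption and no restricted smoothness assumption.

**(2)** Its search routine (**Theorem 1**) exploits incoherence of the features even after the samples are reweighted by an arbitrary residual. This rests on a moment inequality for reweighted Gram matrices (**Lemma 2**).

**(3)** Under SETH, the exponent tends to $d$ as $\eta\to0$ (**Theorem 4**). The hard instances are noiseless, have $\pm1$ features and have RSC constant $0.9$. Rounding one exact gradient solves them.

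**(4)** The two bounds form a dichotomy (**Corollary 5**). For constant $\alpha$ and growing $K$, its two extreme cases are as follows.

| Assumption | Exponent below $d$ | Exponent $d$ under SETH |
|---|---|---|
| RSC alone | $s=K^{1+\Omega(1)}$ | $s=K^{1+o(1)}$ |
| RSC at a large constant multiple of $K$ | $\nu K=O(1)$ | $\nu K\to\infty$ |

**Notation.** We identify a function with its vector of values on the samples. We write $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$, with norm $\|\cdot\|_n$. The operator $\mathcal H_K$ keeps the $K$ entries of largest magnitude. The order $d\ge2$ is fixed, $p$ is sufficiently large, and $\widetilde O$ hides powers of $\log p$. Upper bounds count arithmetic operations.

## 2 Related Work

**Fast interaction search.** Valiant [2] learns sparse quadratic polynomials of uniform Boolean features in sub-quadratic time. Andoni et al. [3] treat Gaussian and continuous uniform features. The methods of [4, 5] also assume independent features, and their bounds are exponential in the sparsity. The exponent of the xyz algorithm [6] depends on the strength of an individual interaction. Our guarantees hold for every design that meets two deterministic conditions.

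**Greedy recovery with approximate search.** The inner loop of our algorithm is Temlyakov's weak orthogonal greedy algorithm [7], and we use his recurrence. The idea of implementing greedy selection by approximate nearest-neighbor search appears in [8, 9, 10].

**Maximum inner product search.** We take from [2, 11, 12] the technique of raising inner products to a power, summing over blocks, and applying fast matrix multiplication. The closest precedent for our dichotomy is due to Chen [13], who characterized the approximation ratios attainable for maximum inner product in sub-quadratic time. The outlier algorithms of [2, 11] need a polynomial gap between the large correlations and the background. At coherence $\Theta(1/K)$, the usual entrywise bound on the gradient gives only a constant gap. Lemma 2 and a decomposition of the residual overcome this.

**Lower bounds.** We use the distributed PCP framework [14, 15], in the multiparty form of [16]. The new step turns its protocols into exactly realizable regression instances that satisfy RSC on all monomials. Gupte and Vaikuntanathan [17] prove fine-grained hardness of sparse linear regression on general designs. Lin, Mirrokni and Woodruff [18] show that the output sparsity of polynomial-time algorithms must grow with the condition number, assuming a small-set expansion hypothesis. Our instances, in contrast, are exactly solvable in polynomial time, and the issue is the exponent. We know of no earlier lower bound on this exponent for noiseless interaction regression under RSC.

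## 3 Greedy Interaction Thresholding

**Why the order of RSC matters.** Suppose each greedy step finds a monomial whose correlation with the residual is within a factor $A$ of the best. About $A^2K/\alpha$ steps then reduce the error substantially. If RSC holds at that larger sparsity, the resulting fit is close to $\Theta^\star$, and thresholding removes the poor choices. A margin $\lambda$ therefore pays for an approximation factor of order $\sqrt\lambda$.

> **Algorithm 1: Greedy Interaction Thresholding**
>
> **Input:** samples $(x_i,y_i)_{i\le n}$, parameters $K,s,\alpha,\nu$, number of rounds $T$.
>
> Set $A=\sqrt\lambda/32$, $\Lambda=\lambda+\nu s$, $\tau_0=\sqrt{\alpha/(128K)}$ and $\Theta=0$. Repeat $T$ times:
>
> 1. Set $r_0=y-f_\Theta$ and $U=0$, with no monomials selected.
> 2. For $j=0,\dots,s-2K-1$, as long as $r_j\ne0$:
>    - Make every monomial of degree below $d$ a candidate.
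>    - For every set $R$ of size $d-2$ and every $\tau\in\{\tau_0,2\tau_0,4\tau_0,\dots\}\cap(0,1]$, run PairSearch with threshold $\tau$ on the residual $r_j\chi_R/\|r_j\|_n$, with the features in $R$ set to zero. If it returns $a,b\notin R$, make $R\cup\{a,b\}$ a candidate.
>    - Select the candidate $S$ maximizing $|\langle r_j,\chi_S\rangle_n|$.
>    - Let $f_U$ be the least-squares fit of $r_0$ on the selected monomials, and set $r_{j+1}=r_0-f_U$.
> 3. Set $\Theta\leftarrow\mathcal H_K(\Theta+U)$.

**Why coherence matters.** PairSearch groups the samples by the size of their residual. On each group of moderate residuals, incoherence forces all but $O(p^{2-\Omega(1)})$ pairs to have negligible correlation, and the exceptions can be listed. The group of large residuals has total weight at most $\Lambda^8$ times the target correlation. On that group, an $A$-approximation saves a factor $p^{\Omega(\log A/\log\Lambda)}$. Appendix A gives the routine in full.

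## 4 Theoretical Guarantees

### 4.1 Preliminaries

The samples $x_i\in[-1,1]^p$ are fixed. The labels are $y=f_{\Theta^\star}+\xi$, where $\|\Theta^\star\|_0\le K$ and the noise $\xi\in\mathbb R^n$ is arbitrary.

**Assumption 1 (Restricted strong convexity).** For some $s\le n$ and $\alpha\in(0,1]$, every $s$-sparse $\Theta$ satisfies $\|f_\Theta\|_n^2\ge\alpha\|\Theta\|_2^2$.

**Assumption 2 (Coherence).** For some $\nu\le1$ and all $a\ne b$, we have $\left|\frac1n\sum_ix_{ia}x_{ib}\right|\le\nu$.

Assumption 2 concerns only the original features, and it always holds with $\nu=1$.

**Remark 1.** The smoothness constant $L$ in [1] bounds the change of the *entire* batch gradient. Take squared loss, $\pm1$ features and batch size $m$. On the $M=\binom p2$ interactions, the Hessian has unit diagonal and rank at most $m$, so its squared Frobenius norm is at least $M^2/m$. Some column therefore has squared norm at least $M/m$, which gives $L^2\ge M/m$. The prescribed working sparsity $k=\Theta(KL^2/\alpha^2)$ then has $mk=\Omega(p^2)$, and the cost bound for an iteration is at least quadratic. The proof of Theorem 5 in [1] controls only principal submatrices of the Hessian, so it does not bound this $L$.

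Our lower bound uses the following consequence of randomized SETH (see [19, 16]).

**Hypothesis ($d$-OV).** For every $\varepsilon>0$ there is a $c_0$ such that no randomized $O(N^{d-\varepsilon})$-time algorithm solves the following problem. Given $d$ lists of $N$ subsets of a universe of size $c_0\log_2N$, decide whether one can choose a set from each list so that their intersection is empty.

### 4.2 Main Results

The proofs are in Appendix C.

**Analysis of PairSearch.** For a residual $r$, put $G_{ab}=\frac1n\sum_ir_ix_{ia}x_{ib}$.

**Theorem 1 (Finding a large gradient entry).** Suppose Assumption 2 holds and $\|r\|_n\le1$. Let $A\ge64$, $\tau\in(0,1]$ and $\Lambda\ge\max\{A,\nu/\tau^2\}$, with $n,\Lambda,1/\tau\le p^{1/2000}$. Put $\kappa=\log A/\log\Lambda$. With probability at least $1-p^{-2d}$:

- PairSearch takes time $\widetilde O(p^{2-\kappa/1000})$;
- if $\max_{a\ne b}|G_{ab}|\ge\tau$, it returns a pair $a\neq b$ with $|G_{ab}|\ge\tau/A$.

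Reweighting the samples can make individual pairs of features highly correlated. The next lemma shows that this happens to few pairs.

**Lemma 2 (Moments after reweighting).** Suppose Assumption 2 holds. Let $H=\sum_iw_ix_ix_i^\top$, where $|w_i|\le h/n$ and $\|w\|_1\le B$. For every even $j\ge2$,

$$
\frac1{p^2}\sum_{a,b}H_{ab}^j\le(2h\nu)^j+\frac{2hB^{j-1}}p .
$$

**Convergence of Algorithm 1.**

**Theorem 3 (Upper bound).** Suppose Assumptions 1 and 2 hold, $\lambda\ge2^{22}$, and $2n\le p^{1/2000}$. With probability at least $1-T/p$, each round of Algorithm 1 takes time and space $\widetilde O(s\,p^{d-\eta/4000})$, and the output satisfies

$$
\|\Theta-\Theta^\star\|_2\le2^{-T}\|\Theta^\star\|_2+\frac{12\|\xi\|_n}{\sqrt\alpha}.
$$

For larger $n$, replacing PairSearch by exhaustive search costs $p^d\mathrm{poly}(n)\le p^{d-1}\mathrm{poly}(n)$. So a round costs $\widetilde O(p^{d-\eta/4000})\,\mathrm{poly}(n)$ for every $n$.

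**Computational limits.**

**Theorem 4 (Lower bound).** Assume $d$-OV. For every $\varepsilon>0$ there is an integer $C$ with the following property. Let $t=t(p)\ge2$ and $K=K(p)$ be efficiently computable powers of two with $t^C\le K\le p^{1/C}$, and put $s=tK$. No randomized $O(p^{d-\varepsilon})$-time algorithm outputs, with probability $2/3$, a list of monomials that meets $\operatorname{supp}(\Theta^\star)$. This holds even on instances where:

1. the features are $\pm1$, there is no noise, $\Theta^\star$ has $K$ entries equal to 1 and the rest 0, and $n=O(s^2\log p)$;
2. Assumption 1 holds at order $s$ with $\alpha=0.9$;
3. $|\langle\chi_S,\chi_{S'}\rangle_n|\le t^C/K$ for all distinct monomials of degree at most $d$;
4. $|\langle y,\chi_S\rangle_n-\Theta^\star_S|\le1/(10t)$ for every such monomial $S$.

By item 3, the upper restricted eigenvalue at order $s$ is at most $1+t^{C+1}$. For constant $t$, the hard designs thus have a restricted condition number bounded independently of $K$ and $p$.

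Say that an algorithm *solves* a noiseless instance if, with probability $2/3$, it lists the nonzero entries of some $\Theta$ with $\|\Theta-\Theta^\star\|_2\le\frac12\|\Theta^\star\|_2$.

**Corollary 5 (Dichotomy).** Let $K$, $t\ge2^{23}$ and $\nu\in(0,1]$ be efficiently computable functions of $p$, with $K$ and $t$ powers of two and $s=tK=p^{o(1)}$. Consider the noiseless instances satisfying Assumptions 1 and 2 with these parameters and $\alpha=0.9$.

- If $\liminf\eta>0$, they can be solved in time $p^{e}\,\mathrm{poly}(n)$ for some $e<d$.
- If $\eta\to0$ and $d$-OV holds, they cannot be solved in time $p^{e}\,\mathrm{poly}(n)$ for any $e<d$.

**Remark 2 (Scope).** The dichotomy classifies worst-case designs by RSC and coherence. It does not determine the best exponent for a fixed $\eta$. Nor does it settle the narrower class of designs that are two-sided near-isometries at order $O(K)$ but have coherence far above $1/K$. The condition number of our hard designs can exceed $s/K$, whereas the usual analysis of iterative hard thresholding needs it to be much smaller. We have not optimized the constants, the algorithm is not meant to be practical, and we report no experiments.

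## Appendix A: Details of PairSearch

For $0\le\ell\le\ell^*=\lceil\log_2\tau^{-2}\rceil$, put $Q_\ell=2^\ell\Lambda^8$. Split the samples into levels

$$
I_0=\Big\{i:|r_i|>\frac1{\tau Q_0}\Big\},\qquad
I_\ell=\Big\{i:\frac1{\tau Q_\ell}<|r_i|\le\frac2{\tau Q_\ell}\Big\}\quad(\ell\ge1),
$$

and set

$$
H^{(\ell)}=\frac1{n\tau}\sum_{i\in I_\ell}r_ix_ix_i^\top .
$$

These matrices are never formed. Let $\theta_0=1/2$, and let $\theta_\ell=Q_\ell^{-1/2}$ for $\ell\ge1$. Let $j_\ell$ be the largest even integer with $Q_\ell^{j_\ell}\le p^{1/25}$.

Divide the features into $\lceil p/g\rceil$ groups of size at most $g=\lfloor p^{\kappa/2000}\rfloor$. A *block* is a product $V\times V'$ of two distinct groups. Its *score* at level $\ell$ is

$$
\sum_{a\in V,\,b\in V'}\big(H^{(\ell)}_{ab}/\theta_\ell\big)^{j_\ell}.
$$

> **Algorithm 2: PairSearch**
>
> 1. Estimate every score to within $1/4$, as in Appendix C.2. Flag a block at level $\ell$ if its estimate is at least $3/4$.
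> 2. Compute $G_{ab}$ for all pairs $a\ne b$ within a group, and for all pairs in blocks flagged at some level $\ell\ge1$.
> 3. If some block is flagged at level 0 only, compute $G_{ab}$ on one such block.
> 4. Return the computed pair with the largest $|G_{ab}|$, if there is one.

## Appendix B: Technical Lemmas

We use two published results.

**Lemma 6 (Rectangular multiplication [20]).** An $N\times D$ matrix and a $D\times N$ matrix with $D\le N^{0.17}$ can be multiplied in $N^2\,\mathrm{polylog}(N)$ operations.

**Lemma 7 (Disjointness protocol [16], extending [15]).** For every $d$ and $\delta>0$ there is an integer $b\ge1$ such that, for all large $u$, there is a protocol of the following form. Each of $d$ players holds a subset of $[u]$ and sends a referee $b$ bits, computed from that subset and public coins. The referee sees the coins, the messages, and an advice string of at most $\delta u$ bits that is fixed before the coins are drawn. All parties run in time $\mathrm{poly}(u)$.

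- If the sets have empty intersection, some advice makes the referee accept with probability 1.
- Otherwise, every advice gives acceptance probability at most $1/2$.

## Appendix C: Proofs for Section 4

### C.1 Proof of Lemma 2

Let $M=\sum_i|w_i|x_ix_i^\top$ and $\Gamma=\frac1n\sum_ix_ix_i^\top$. Expanding the power gives

$$
\sum_{a,b}H_{ab}^j=\sum_{i_1,\dots,i_j}w_{i_1}\cdots w_{i_j}\Big(\sum_ax_{i_1a}\cdots x_{i_ja}\Big)^2\le\sum_{a,b}M_{ab}^j .
$$

We have $M\preceq h\Gamma$. The entrywise power $M^{\circ(j-1)}$ is positive semidefinite by the Schur product theorem. Since $M_{aa}\le B$ and $\Gamma_{aa}\le1$,

$$
\sum_{a,b}M_{ab}^j=\langle M^{\circ(j-1)},M\rangle\le h\langle M^{\circ(j-1)},\Gamma\rangle
\le hpB^{j-1}+h\nu\sum_{a,b}|M_{ab}|^{j-1}.
$$

Put $z=(p^{-2}\sum_{a,b}M_{ab}^j)^{1/j}$. Hölder's inequality yields $z^j\le hB^{j-1}/p+h\nu z^{j-1}$. So either $z\le2h\nu$ or $z^j\le2hB^{j-1}/p$. ∎

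### C.2 Proof of Theorem 1

The hypotheses give $\kappa\le1$ and $Q_\ell\le2\Lambda^8/\tau^2\le p^{1/100}$. Hence

$$
j_\ell\ge2,\qquad p^{1/50}\le Q_\ell^{j_\ell}\le p^{1/25}. \tag{2}
$$

On $I_\ell$ we have $|r_i|\le\tau Q_\ell r_i^2$. The weights $w_i=r_i/(n\tau)$ of that level therefore satisfy $\|w\|_1\le Q_\ell$. Samples in no level have $|r_i|\le\tau/Q_0$, so

$$
\Big|G_{ab}/\tau-\sum_\ell H^{(\ell)}_{ab}\Big|\le1/Q_0. \tag{3}
$$

**Step I: Estimating the scores.** Fix a nonempty level and write $j=j_\ell$. Draw $i_1,\dots,i_j\in I_\ell$ independently, with probabilities proportional to $|w_i|$. For a group $V$, put $Y_V=\sum_{a\in V}x_{i_1a}\cdots x_{i_ja}$. Then

$$
(\|w\|_1/\theta_\ell)^j\,\operatorname{sgn}(w_{i_1}\cdots w_{i_j})\,Y_VY_{V'}
$$

is an unbiased estimate of the score of $V\times V'$. Its magnitude is at most $g^2Q_\ell^{3j/2}\le p^{0.061}$.

Average $D=\lceil p^{0.13}\rceil$ independent draws, shared by all blocks. By Hoeffding's inequality, a given estimate errs by more than $1/4$ with probability at most $2\exp(-p^{0.008}/32)$. So all estimates are accurate with probability at least $1-p^{-2d}$, and we assume this from now on.

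Computing all the $Y_V$ takes time $\widetilde O(pD)$. The averages are the entries of one matrix product with outer dimension $\lceil p/g\rceil$ and inner dimension $D$. By Lemma 6, all levels together cost $\widetilde O(p^2/g^2)=\widetilde O(p^{2-\kappa/1000})$.

A flagged block has score at least $1/2$. In a block not flagged at level $\ell$, every pair has $|H^{(\ell)}_{ab}|<\theta_\ell$.

**Step II: Few blocks are flagged at positive levels.** For $\ell\ge1$, apply Lemma 2 with $h=2/(\tau^2Q_\ell)$ and $B=Q_\ell$. Using $4\Lambda\le Q_\ell^{1/4}$ and (2),

$$
\frac1{p^2}\sum_{a,b}\big(H^{(\ell)}_{ab}/\theta_\ell\big)^{j_\ell}
\le\big(4\Lambda Q_\ell^{-1/2}\big)^{j_\ell}+\frac{4Q_\ell^{3j_\ell/2}}{\tau^2p}
\le2p^{-1/200}.
$$

At most $4p^{2-1/200}$ blocks are thus flagged at this level. Evaluating a block costs $O(g^2n)=O(p^{0.0015})$, and the pairs within groups cost $O(pgn)$ in total. This proves the time bound.

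**Step III: Correctness.** In a block flagged at no positive level, (3) gives

$$
\big|G_{ab}/\tau-H^{(0)}_{ab}\big|\le Q_0^{-1}+\sum_{\ell\ge1}Q_\ell^{-1/2}\le4\Lambda^{-4}\le1/A. \tag{4}
$$

Suppose some pair has $|G_{ab}|\ge\tau$. If line 2 evaluates it, we are done. Otherwise (4) gives $|H^{(0)}_{ab}|\ge1/2$, so its block is flagged at level 0 only. Line 3 then evaluates some block of this kind.

That block contains a pair with $|2H^{(0)}_{a'b'}|^{j_0}\ge1/(2g^2)$. Since $A\ge64$ and $A=Q_0^{\kappa/8}$, (2) gives

$$
(A/4)^{j_0}\ge2A^{j_0/2}\ge2p^{\kappa/800}\ge2g^2 .
$$

Hence $|H^{(0)}_{a'b'}|\ge2/A$, and (4) yields $|G_{a'b'}|\ge\tau/A$. ∎

### C.3 Proof of Theorem 3

**Cost.** Since $\lambda\ge2^{22}$, we have $A\ge\max\{64,\lambda^{1/4}\}$, and so $\kappa\ge\eta/4$. Also $\nu/\tau_0^2=128\nu s/\lambda\le\Lambda$, and both $\Lambda$ and $1/\tau_0$ are at most $2n$. Setting features to zero preserves Assumption 2. Theorem 1 therefore applies to every call.

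A round makes $\widetilde O(sp^{d-2})$ calls, each with fresh randomness. This gives the stated time and failure probability. The lower-degree candidates and the least-squares fits cost less.

**Contraction.** Assume that all calls succeed, and put $\mu_j=\max_S|\langle r_j,\chi_S\rangle_n|$. Whenever $\mu_j\ge\tau_0\|r_j\|_n$, one of the thresholds lies between $\mu_j/(2\|r_j\|_n)$ and $\mu_j/\|r_j\|_n$. The selected monomial then has correlation at least $\mu_j/(2A)$ in absolute value.

Fix a round. Let $\Delta=\Theta^\star-\Theta$, $\delta=\|\Delta\|_2$ and $B=\sqrt{2K}\,\delta\ge\|\Delta\|_1$. We claim that the final residual $r$ satisfies

$$
\|r\|_n\le\rho:=\max\{2\|\xi\|_n,\ \sqrt\alpha\,\delta/4\}. \tag{5}
$$

This is immediate if $\delta=0$. Otherwise, suppose it fails. Residual norms do not increase, so $\|r_j\|_n>\rho$ for all $j$. As $r_j$ is an orthogonal projection of $r_0=f_\Delta+\xi$,

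$$
\|r_j\|_n^2=\langle r_j,r_0\rangle_n\le B\mu_j+\tfrac12\|r_j\|_n^2 .
$$

Thus $\mu_j\ge\|r_j\|_n^2/(2B)\ge\tau_0\|r_j\|_n$. Every monomial has norm at most 1, so

$$
\|r_{j+1}\|_n^2\le\|r_j\|_n^2-\frac{\|r_j\|_n^4}{16A^2B^2}.
$$

Consequently $\|r_j\|_n^{-2}$ grows by at least $1/(16A^2B^2)$ at each step. After $s-2K\ge s/2$ steps,

$$
\|r\|_n^2\le\frac{32A^2B^2}s=\frac{\alpha\delta^2}{16}\le\rho^2,
$$

a contradiction. This proves (5).

The vector $\Delta-U$ is $s$-sparse, and $f_{\Delta-U}=r-\xi$. Assumption 1 gives $\|\Delta-U\|_2\le\delta/4+3\|\xi\|_n/\sqrt\alpha$. Applying $\mathcal H_K$ at most doubles the distance to a $K$-sparse vector. The new error is therefore at most $\delta/2+6\|\xi\|_n/\sqrt\alpha$. Iterating this bound proves the theorem. ∎

### C.4 Proof of Theorem 4

We may assume $\varepsilon\le1/2$. Take $c_0$ from $d$-OV with parameter $\varepsilon/5$, and take $b$ from Lemma 7 with $\delta=\varepsilon/(4c_0)$. There are then $O(N^{\varepsilon/4})$ advice strings. The constant $C$ will be sufficiently large in terms of $d$, $\varepsilon$ and $b$.

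Given a $d$-OV instance, set $p=\lceil N^{1+\varepsilon/(2d)}\rceil$, so that $dNK\le p$ for large $N$.

**Step I: Isolating a solution.** Call the input sets *items*. The *color* $c(a)\in[d]$ of an item $a$ is its list. A *transversal* consists of one item of each color.

In the spirit of [21], choose for each list a uniformly random rate among $2^{-1},\dots,2^{-\lceil\log_2N\rceil-1}$, and keep its items independently at that rate. Process the lists in order. Suppose $M\ge1$ items of the current list occur in surviving solutions. With probability $\Omega(1/\log N)$ the rate lies in $[1/(4M),1/(2M)]$, and then exactly one of these items is kept with probability at least $1/8$. So if a solution exists, exactly one survives with probability $\Omega(\log^{-d}N)$.

Discarded items become *dummies*. Add further dummies until there are $\lceil p/K\rceil$ items. Repeat the protocol $\log_2t+6$ times with the same advice, accepting only if every repetition accepts. Add one message bit that makes the referee reject dummies.

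The construction below can be carried out for any advice, without knowing a solution. We analyze it when a unique solution $e^\star$ survives and the advice is correct for it. Then $e^\star$ is always accepted, and every other transversal is accepted with probability at most $1/(64t)$.

**Step II: The regression instance.** The features are pairs $(a,k)$ of an item $a$ and a *slot* $k\in[K]$. For a transversal $e$, put

$$
F_e(x)=\sum_{k=1}^K\prod_{a\in e}x_{a,k}.
$$

The target is $f_{\Theta^\star}=F_{e^\star}$. We mix two kinds of rows, and in both we know the label without knowing $e^\star$.

*Background rows.* Choose a uniformly random perfect matching $\pi$ of the slots. Independently for each matched pair $k<k'$, draw independent uniform signs $x_{a,k}$ and a uniform $\sigma\in\{\pm1\}^d$ with product $-1$. Set $x_{a,k'}=\sigma_{c(a)}x_{a,k}$. Matched slots cancel, so $F_e=0$ for every transversal. The label is 0.

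*Signal rows.* Draw the public coins, and an independent uniform sign $h_a$ for each item. Let $u_a$ consist of the message of $a$ together with $h_a$. These lie in an alphabet $\Sigma$ for which $q=|\Sigma|^d\le t^{9bd}$ is a power of two.

For $v\in\Sigma^d$, let $Z(v)=1$ if the referee accepts the messages in $v$. Otherwise let $Z(v)$ be the product of the $d$ signs in $v$. Write $Z_e=Z((u_a)_{a\in e})$.

For an item $a$ of color $c$ and an index $(v,z)\in\Sigma^d\times\{0,1\}^d$, define

$$
\psi_a(v,z)=\begin{cases}-1&\text{if }z_c=1\text{ and }v_c\ne u_a,\\+1&\text{otherwise,}\end{cases}
$$

and multiply this value by $Z(v)$ if $c=1$. For a transversal $e$, summing the product over $z$ cancels every $v$ except $(u_a)_{a\in e}$. Hence

$$
\sum_{v,z}\prod_{a\in e}\psi_a(v,z)=2^dZ_e. \tag{6}
$$

Assign indices to slots uniformly at random, with each of the $2^dq$ indices used equally often. This is possible because $2^dq$ divides $K$. Draw a uniform sign $\zeta$. For each slot $k$, independently draw a uniform $\sigma^k\in\{\pm1\}^d$ with product $\zeta$. Set

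$$
x_{a,k}=\sigma^k_{c(a)}\,\psi_a(\text{index of }k).
$$

By (6), $F_e=\zeta KZ_e/q$. Since $Z_{e^\star}=1$, the correct label is $\zeta K/q$.

A row is a signal row with probability $\beta=q^2/K$, and a background row otherwise. For large $C$ we have $\beta\le0.01$. Write $\mathbb E_1$ and $\mathbb E_0$ for expectation over signal and background rows respectively.

We use one fact about the signs in both cases. Let $\sigma$ be uniform with product $\zeta$, and let $E$ be a set of at most $d$ items. Then

$$
\mathbb E\prod_{a\in E}\sigma_{c(a)}=
\begin{cases}
1&\text{if each color occurs an even number of times in }E,\\
\zeta&\text{if }E\text{ is a transversal},\\
0&\text{otherwise.}
\end{cases}\tag{7}
$$

For Steps III and IV, fix an $s$-sparse $\Theta$ with $\|\Theta\|_2=1$, and put $\bar\theta_e=\frac1K\sum_k\Theta_{e\times\{k\}}$.

**Step III: Signal rows control the directions $F_e$.** By (7), the conditional mean of $\zeta\chi_S$ given the coins and $h$ vanishes unless $S=e\times\{k\}$ for a transversal $e$. In that case it equals $Z_e/q$, by (6). Thus

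$$
\mathbb E_1[\zeta f_\Theta\mid\text{coins},h]=\frac Kq\sum_e\bar\theta_eZ_e. \tag{8}
$$

We have $Z_e^2=1$. For $e\ne e'$, averaging over $h$ shows that $\mathbb EZ_eZ_{e'}$ is the probability that both are accepted. At least one of them differs from $e^\star$, so this probability is at most $1/(64t)$. Also $\sum_e|\bar\theta_e|\le\sqrt s/K$. Jensen's inequality now gives

$$
\beta\,\mathbb E_1f_\Theta^2\ge K\,\mathbb E\Big(\sum_e\bar\theta_eZ_e\Big)^2\ge K\sum_e\bar\theta_e^2-\frac1{64}. \tag{9}
$$

**Step IV: Background rows control all other directions.** We show that

$$
\mathbb E_0f_\Theta^2\ge1-K\sum_e\bar\theta_e^2-O_d(\sqrt s/K). \tag{10}
$$

Call a monomial *tangled* if $\pi$ matches two of the slots it uses. A monomial using $m$ slots is tangled with probability at most $m^2/K$. Given $\pi$, split $f_\Theta=f'+f''$ into its untangled and tangled parts. Then $f_\Theta^2\ge f'^2+2f'f''$.

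Given $\pi$ and the vectors $\sigma$, each monomial equals, up to sign, a character of the independent bits. Distinct characters are orthogonal. At most $2^d$ untangled monomials share a character, since the only freedom is which slot of each matched pair to use. Therefore

$$
|\mathbb E_0f'f''|\le\frac{2^dd^2}K\|\Theta\|_1\|\Theta\|_\infty=O_d(\sqrt s/K).
$$

It remains to bound $\mathbb E_0f'^2$. Describe a monomial by its distinct slots $\mathbf k=(k_1,\dots,k_m)$ and the nonempty item sets $\mathbf E=(E_1,\dots,E_m)$ that it uses in them. Each monomial has $m!$ descriptions. Let $\phi_{\mathbf E}(\mathbf k)$ be its coefficient in $\Theta$, and extend $\phi_{\mathbf E}$ to $[K]^m$ by zero.

If the monomial is untangled, the untangled monomials with the same character are obtained by choosing $J\subseteq[m]$ and moving $E_i$ to slot $\pi(k_i)$ for each $i\in J$. Given $\pi$, the correlation between the original and the moved monomial is $\epsilon_J=\prod_{i\in J}\epsilon(E_i)$, where $\epsilon(E)$ is the value of (7) at $\zeta=-1$. It follows that

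$$
\mathbb E_0f'^2=\sum_{m=0}^d\frac1{m!}\sum_{\mathbf E}\sum_{J\subseteq[m]}\epsilon_J\,\phi_{\mathbf E}^\top W_J\phi_{\mathbf E}. \tag{11}
$$

Here $W_J(\mathbf k,\mathbf k')$ is the probability that $\mathbf k$ is untangled and the move takes it to $\mathbf k'$. This matrix is symmetric because $\pi$ is an involution.

Let $P_J$ be the orthogonal projection that averages the coordinates in $J$ over $[K]$. Conditional on $\mathbf k$ being untangled, the tuple $(\pi(k_i))_{i\in J}$ is uniform among tuples of distinct slots outside $\mathbf k$. Independent uniform slots form such a tuple with probability $1-O_d(1/K)$. So, on tuples with distinct entries, the symmetric matrix $W_J-P_J$ has absolute row sums $O_d(1/K)$, and hence operator norm $O_d(1/K)$.

We may therefore replace each quadratic form in (11) by $\|P_J\phi_{\mathbf E}\|_2^2$, at a total cost of $O_d(1/K)$. The terms with $J=\emptyset$ then sum to 1. A coefficient $\epsilon_J$ is negative only when some $E_i$ with $i\in J$ is a transversal $e$. The degree bound then forces $m=1$, and the term equals $-K\bar\theta_e^2$. All other terms are nonnegative, which proves (10).

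**Step V: The four properties.** Add $1-\beta$ times (10) to (9). Since $\sqrt s/K=\sqrt{t/K}$, for large $C$ we obtain

$$
\mathbb Ef_\Theta^2\ge1-\beta-\tfrac1{64}-O_d\big(\sqrt{t/K}\big)\ge0.95 .
$$

For $S\ne S'$, the product $\chi_S\chi_{S'}$ is a nonconstant monomial using at most $2d$ slots. Its background mean given $\pi$ is zero unless it is tangled. Hence $|\mathbb E\chi_S\chi_{S'}|\le(q^2+4d^2)/K$.

By (8), $\mathbb E[y\chi_S]$ equals $\mathbb EZ_e=\Pr[e\text{ is accepted}]$ when $S=e\times\{k\}$, and equals zero otherwise. It is thus within $1/(64t)$ of $\Theta^\star_S$.

Draw $n=O_d(s^2\log p)$ independent rows. By Hoeffding's inequality, with probability at least $0.9$ every $\langle\chi_S,\chi_{S'}\rangle_n$ is within $1/(20s)$ of its mean. On this event:

- $\|f_\Theta\|_n^2\ge0.95-\|\Theta\|_1^2/(20s)\ge0.9$ for every $s$-sparse unit vector $\Theta$;
- correlations between distinct monomials are at most $(q^2+4d^2+1)/K\le t^C/K$ in absolute value;
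- $|\langle y,\chi_S\rangle_n-\Theta^\star_S|\le1/(64t)+K/(20s)\le1/(10t)$, because $y$ is a sum of $K$ monomials.

Delete surplus dummy features to leave exactly $p$. All four properties of the theorem hold.

**Step VI: The reduction.** Suppose an algorithm as in the theorem exists. For each advice string, build the instance in time $\widetilde O(np)\le p^{3/2}$ and run the algorithm, stopping it at its time bound. For each listed monomial of the form $e\times\{k\}$, check directly whether $e$ solves the original problem. Repeat the whole procedure $O(\log^dN)$ times.

This never reports a false solution, and it finds one with probability at least $2/3$ if one exists. The total time is

$$
\widetilde O\big(N^{\varepsilon/4}p^{d-\varepsilon}\big)=\widetilde O\big(N^{d-\varepsilon/4}\big),
$$

which contradicts the choice of $c_0$. ∎

### C.5 Proof of Corollary 5

Here $\lambda=0.9t\ge2^{22}$. The first statement follows from Theorem 3 with $T=1$ and the observation after it.

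Suppose $\eta\to0$. By (1), for every fixed $C$ and all large $p$ we have $\nu K\ge t^C$. Then $t^C\le K\le p^{1/C}$ and $t^C/K\le\nu$, so the instances of Theorem 4 belong to the class. They have $n=p^{o(1)}$, and any $\Theta$ within $\frac12\|\Theta^\star\|_2$ of $\Theta^\star$ is nonzero on a true monomial. An algorithm with exponent $e<d$ would therefore contradict Theorem 4 with $\varepsilon=(d-e)/2$. ∎
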